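# Characterizing the Power of Correlated Data for Efficient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one source of correlated examples is more useful than another to a polynomial-time learner. Elbaz, Lee, Servedio and Wan showed, assuming one-way functions, that the random walk on the hypercube is more useful than independent examples. Assuming also indistinguishability obfuscation, we give general characterizations. Let $A$ be any source of constant-length blocks of examples. Let $B$ be the random walk, or any efficiently samplable block source perturbed by slight noise. Then everything learnable from $A$ is learnable from $B$ if and only if samples of $A$ can be imitated by selecting examples from a sample of $B$. We also determine exactly which Markov chains with efficiently computable transition probabilities are more useful than independent examples. Among the consequences, the Noise Sensitivity models are pairwise incomparable, the Random Walk and Cyclic Random Walk models are incomparable, and restarting a random walk at any fixed polynomial interval strictly weakens it.

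## 1 Introduction

Correlated examples arise in many ways: as successive states of a process, as noisy views of one object, or as perturbations of an earlier example. Some particular correlations are known to make learning computationally easier. These results do not tell us whether a newly encountered correlation will help, or whether it can replace another one.

There is one obvious reason for a source $B$ to be at least as useful as a source $A$. A learner may be able to search a large sample from $B$ and pick out examples that look as if they came from $A$. We show that for a broad family of sources this is the only reason.

### 1.1 Background

Aldous and Vazirani [1] initiated the study of PAC learning from Markov chains, and Bartlett, Fischer and Höffgen [5] introduced the Random Walk model on $\{0,1\}^n$. Bshouty *et al.* [12] learned DNF formulas in this model. They also did so in the Noise Sensitivity model, which supplies independent pairs of correlated examples and can be simulated from a walk.

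Roch [22] proved a statistical query lower bound for the Noise Sensitivity model, and learned thresholds of parities from a walk that updates coordinates in cyclic order. For the ordinary walk, Jackson and Wimmer [19] learned that class in quasi-polynomial time. Recently Cornacchia, Mikulincer and Mossel [13] showed that gradient methods can exploit a walk to learn juntas.

Separations that hold against all efficient learners have been proved one pair of models at a time. If one-way functions exist, membership queries are stronger than either walk [12, 22]. Under the same assumption, Elbaz *et al.* [14] proved that the Random Walk model is stronger than the uniform distribution model; see also Awasthi, Feldman and Kanade [3]. The question behind [14], whether correlation makes learning easier, is our starting point. We know of no earlier characterization of the correlations that do.

Our answer resembles Blackwell's theorem [8] that one statistical experiment is at least as informative as another exactly when it can simulate it. The closest computational precedent we know is in wiretap coding, where Ishai *et al.* [17, 18] use obfuscation to show that simulation of one channel by another is the only obstacle to secrecy. There the adversary sees one noisy transmission. Here it may collect any polynomial number of examples, which can be far more than the description length of the target.

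### 1.2 Our Results

In all our sources each individual example is uniform on $\{0,1\}^n$, so sources differ only in their correlations. Write $A\preceq B$ if every concept class efficiently learnable from $A$ is efficiently learnable from $B$.

A *pattern* of $A$ is an efficiently testable property of tuples of points that an initial segment of $A$ has with inverse polynomial probability. The source $B$ *avoids* the pattern if polynomially many examples from $B$ are unlikely to include any tuple with the property. Formal definitions are in Section 2.

We require $B$ to be *indexable* (Definition 4). We prove that this holds for independent examples, for the ordinary and cyclic walks, and for every samplable block source in which each bit is independently flipped with probability $\omega(\log n)/n$.

All results in this section assume indistinguishability obfuscation and one-way functions.

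**Theorem 1.** *Let $B$ be indexable, and let $A$ be any source with a pattern that $B$ avoids. Then some concept class is exactly learnable from $A$ by a polynomial-time algorithm, but is not learnable from $B$ to error below $\frac12-\frac1n$, even by polynomial-size circuits.*

**Theorem 2.** *Let $B$ be indexable, and let $A$ be any block source of constant block length. The following are equivalent:*

1. *$A\preceq B$;*
2. *$B$ avoids no pattern of $A$;*
3. *$B$ simulates $A$ by selection.*

For Markov chains the criterion is numerical. A chain helps exactly when distinct successive examples have a noticeable chance of sharing superlogarithmic pointwise mutual information.

**Theorem 3.** *Let $A$ be a Markov chain $X_1,X_2,\ldots$ with uniform stationary distribution, whose transition probabilities $Q_n(x,y)$ are rationals computed by polynomial-size circuits. Put*
$$\tau_b(n)=\Pr\big[X_1\ne X_2\ \text{ and }\ Q_n(X_1,X_2)>n^b2^{-n}\big].$$
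*Then $A$ is no more powerful than independent examples if and only if for every $a$ there is a $b$ such that $\tau_b(n)\le n^{-a}$ for all large $n$.*

**Corollary 1.** *Let $\rho\ne\rho'$ be constants in $(0,1)$.*

- *(a) The Noise Sensitivity models $NS_\rho$ and $NS_{\rho'}$ are incomparable, and both are strictly weaker than the Random Walk model.*
- *(b) For each constant $k$, having $k+1$ noisy views of a random point, with pairwise correlation $\rho$, is strictly stronger than having $k$. Three views are incomparable with the Random Walk model.*
- *(c) The Random Walk and Cyclic Random Walk models are incomparable.*
- *(d) For every polynomial $L$, however far above the mixing time, restarting the random walk after every $L$ examples strictly weakens it.*
- *(e) For a varying correlation $0\le\rho(n)\le\frac12$, the model $NS_{\rho(n)}$ is stronger than independent examples if and only if $\rho(n)\sqrt{n/\log n}$ is unbounded.*

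Our assumption is stronger than that of [14]. It follows from subexponential forms of several well-studied assumptions [20], and the simulations in Theorems 2 and 3 do not use it. As in [14], the separating classes are cryptographic constructions. For sources $A$ with unrestricted memory we obtain a necessary condition and a sufficient condition, which we do not prove equivalent (see Section 5.1).

Section 2 gives definitions. Section 3 shows how a small circuit can recognize a much larger sample. Section 4 uses this to prove Theorem 1, and Section 5 proves the remaining results.

## 2 Preliminaries

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ for the inner product modulo 2 and $[E]$ for the indicator of $E$. The *correlation* of $x,y\in\{0,1\}^n$ is $1-2\,\mathrm{dist}(x,y)/n$, where dist is Hamming distance. A quantity is *negligible* if it is $n^{-\omega(1)}$. We write $Y\approx Z$ if every polynomial-size circuit family distinguishes $Y$ from $Z$ with advantage $o(1)$. Coin biases are rounded to $n$ bits, which changes polynomial-size experiments negligibly.

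### 2.2 Learning Models

A *source* specifies, for each $n$, a random sequence $X_1,X_2,\ldots$ in which every $X_i$ is uniform on $\{0,1\}^n$. One such sequence is a *run*. A *$T$-sample* consists of the first $T$ points of each of $T$ independent runs. Thus learners may restart a source. For rapidly mixing walks this adds no power [14, Fact 1].

A *block source* concatenates independent, identically distributed blocks of $k\le\mathrm{poly}(n)$ points. It is *noisy* if a block is obtained by running a polynomial-size sampling circuit and then flipping every bit independently with probability $\eta$, where $\eta\le\frac12$ and $\eta=\omega(\log n)/n$. We use the following sources.

- $U$ gives independent points. It is a noisy block source with $k=1$.
- $V_{k,\rho}$ gives blocks of $k$ independently noised copies of a uniform point, with $(1-2\eta)^2=\rho$. We put $NS_\rho=V_{2,\rho}$. (The model of [12] also reports which coordinates were resampled. A learner can draw that set from its conditional distribution given the pair.)
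- $RW$ starts at a uniform point. Each step *updates* a uniformly chosen coordinate, overwriting it with a fresh random bit. This is equivalent to the usual Random Walk model [12].
- $CRW$ updates coordinates $1,\ldots,n$ in cyclic order instead [22].
- $RW^L$ is the block source whose block is the first $L$ points of $RW$.

A concept class $\mathcal C=\bigcup_n\mathcal C_n$ consists of Boolean functions with circuits of size at most some fixed polynomial.

**Definition 1 (learning).** *$\mathcal C$ is* learnable from $A$ *if for every polynomial $t$ there are a polynomial $T$ and polynomial-size randomized circuits with the following property. For all large $n$ and all $c\in\mathcal C_n$, given a $T$-sample labelled by $c$, with probability at least $1-1/t$ they output a circuit whose error under the uniform distribution is at most $1/t$.*

The order $\preceq$ refers to this definition. Note that it allows nonuniform learners and treats each inverse polynomial accuracy separately. The learner in Theorem 1 needs neither allowance. Taking first points of runs shows that $U\preceq A$ for every $A$.

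**Definition 2 (patterns).** *A* pattern *of $A$ is a family of polynomial-size circuits $R=R_n$, for $n$ in an infinite set $I$, such that $R$ accepts $(X_1,\ldots,X_k)$ with probability at least $1/\mathrm{poly}(n)$. Here $k\le\mathrm{poly}(n)$. A set or list of points* contains *$R$ if $R$ accepts some $k$ of its points, in any order and with repetition allowed. The source $B$* avoids *$R$ if, for every polynomial $T$, a $T$-sample of $B$ contains $R$ with probability $o(1)$ as $n\to\infty$ in $I$.*

**Definition 3 (simulation).** *A* selector *is a randomized map that takes an unlabelled sample and outputs a list of points from that sample. We say $B$* simulates $A$ by selection *if for every polynomial $s$ there is a polynomial-size selector, acting on a sample of $B$, such that for large $n$ no circuit of size $s$ distinguishes its output from an $s$-sample of $A$ with advantage greater than $1/s$.*

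### 2.3 Background from Cryptography

All primitives are secure against polynomial-size circuits, with negligible advantage.

An *indistinguishability obfuscator* [4] is a randomized polynomial-time algorithm $\mathcal O$ such that $\mathcal O(C)$ is always a circuit computing the same function as $C$, and $\mathcal O(C)$ and $\mathcal O(C')$ are indistinguishable whenever $C,C'$ have equal size and compute the same function. The security parameter is $n$. Circuits are padded to a common polynomial size before obfuscation. By nonuniformity, the guarantee also holds given side information independent of the obfuscator's coins.

One-way functions yield *puncturable* pseudorandom functions $F_K$ with one-bit outputs (see [9, 23]). For any fixed $z$, a punctured key $K\{z\}$ evaluates $F_K$ everywhere except at $z$, and $F_K(z)$ is pseudorandom given $K\{z\}$. The next fact is the puncturing argument of Sahai and Waters [23].

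**Fact 1.** *Let $g,g'$ be polynomial-size circuits that differ on at most one input. With sufficient polynomial padding, $\mathcal O(F_K\oplus g)$ and $\mathcal O(F_K\oplus g')$, for random $K$, can be distinguished only with negligible advantage.*

*Proof.* Let $z$ be that input. Each circuit is equivalent to one that outputs a hardwired bit at $z$ and uses $K\{z\}$ and $g$ elsewhere. The hardwired bits are $F_K(z)\oplus g(z)$ and $F_K(z)\oplus g'(z)$. Both are pseudorandom given $K\{z\}$. ■

The following fact is also known (cf. [11]).

**Fact 2.** *Let $w\in\{0,1\}^n$ be uniform and let $1_w(z)=[z=w]$. With sufficient polynomial padding, $\mathcal O(1_w)\approx\mathcal O(0)$.*

*Proof.* Obfuscation and one-way functions give a keyed one-way function $\pi$ that is injective except with negligible probability over its key [7]. For uniform $r$, consider the circuit $z\mapsto[\pi(z)=\pi(w)\text{ and }\langle z,r\rangle=b]$. It computes $1_w$ if $b=\langle w,r\rangle$, and $0$ otherwise. By the Goldreich–Levin theorem [15], these two choices of $b$ are indistinguishable given $\pi$, $\pi(w)$ and $r$. ■

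Finally, we use Bazzi's theorem [6]: for some $r=O(\log^2(m/\epsilon))$, every DNF with $m$ terms has the same acceptance probability, to within $\epsilon$, under $r$-wise independent uniform bits as under fully independent ones.

## 3 Indexing a Sample

### 3.1 A first attempt

The construction of [14] hides a key bit in the exclusive-or of the labels of two designated neighbors. A general source need not supply any designated partner of a point. It is natural instead to let the concept publish an obfuscated program, which reveals a pseudorandom function $f$ to anyone who presents many correctly labelled occurrences of the pattern. A learner with access to $B$ lacks at least one label in every occurrence.

This is not yet a proof. Obfuscation hides only the difference between equivalent programs, and this program does reveal $f$ on some inputs. We would like to alter $f$ so that the learner's examples carry no information about part of the key. But the program's size is fixed before the learner chooses its sample size, so there is no room to list the examples. We therefore need a convincing sample, of arbitrary polynomial size, whose points are recognized by a circuit of *fixed* polynomial size.

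### 3.2 Indexable sources

We first allow a random oracle $H:\{0,1\}^{2n}\to\{0,1\}$.

**Definition 4.** *$B$ is* indexable *if there is a polynomial $q$ such that, for every polynomial $T$, there are deterministic oracle circuits* Gen, *of polynomial size, and* Mem, *of size at most $q(n)$ for large $n$, satisfying:*

1. *for uniform $H$, the list $\mathrm{Gen}^H$ is within statistical distance $o(1)$ of a $T$-sample of $B$;*
2. *for every $H$, $\mathrm{Mem}^H$ accepts only points of this list, and for uniform $H$ it accepts all of them with probability $1-o(1)$.*

**Lemma 1.** *Every noisy block source is indexable. So are $RW$, $CRW$, and $RW^L$ for every polynomial $L$.*

We hide in each point an address from which the point can be regenerated. The hiding method is the rejection sampling used in steganography [16].

Let $\Delta$ be the largest power of two that is at most $n$. A *digit* is an element of $\{1,\ldots,\Delta\}$, and an *address* is a string of $d$ digits. A constant $d$, depending on $T$, provides any required polynomial number of addresses. We will fix some disjoint sets of coordinates, called *chunks*.

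One part of $H$ supplies independent coins for each address. A disjoint part assigns a uniform digit, called a *mark*, to each pair $(J,u)$ with $J$ a chunk and $u\in\{0,1\}^J$.

Consider a random choice whose outcome determines a value $u\in\{0,1\}^J$. A *marked draw* makes this choice $n^2$ times independently. It keeps the first outcome for which $(J,u)$ has a requested mark, or the last outcome if there is none.

**Fact 3.** *Suppose a process makes polynomially many marked draws, and otherwise uses neither the marks nor the discarded outcomes. Suppose each underlying choice, given the past, takes any particular value with negligible probability. Then the output is negligibly close in distribution to the output with ordinary draws. Except with negligible probability, every kept value has its requested mark.*

*Proof.* Answer each lookup of a mark with a fresh uniform digit. The index of the kept outcome is then independent of the outcomes, so each draw is an ordinary one. A draw misses its mark with probability $(1-1/\Delta)^{n^2}\le e^{-n}$. This experiment agrees with the real one until some pair $(J,u)$ is looked up twice. Each new value equals one of the polynomially many earlier values with negligible probability, so a union bound finishes the proof. ■

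*Proof of Lemma 1.* **Noisy block sources.** Fix $d$ chunks of size $\lfloor n/d\rfloor$. Give each block of the sample an address, and generate it from the coins of that address. First run the sampling circuit. Then, for every point of the block and every $i$, choose the noise on chunk $i$ by a marked draw. The value is the resulting content of the chunk, and the requested mark is digit $i$ of the address. Other coordinates receive ordinary noise.

Any value has probability at most $(1-\eta)^{\lfloor n/d\rfloor}=n^{-\omega(1)}$, so Fact 3 applies. Given $x$, Mem reads an address from the marks of its chunks and regenerates that block. It accepts if $x$ is one of the points that Gen outputs from the block. Since $d\le n$ for large $n$, its size has a polynomial bound independent of $T$.

**Walks.** We must regenerate a late portion of a walk without computing its entire past. Divide each run into *epochs* of $n^2$ steps, with an unused epoch added at each end. Give every epoch of every run an address. Its coins determine its *schedule*, the sequence of coordinates to be updated. For $CRW$ the schedule is fixed.

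Split the coordinates into two halves. One half is *active* in even epochs and the other in odd epochs. Put $\ell=\lceil\log^2n\rceil$. In each half fix $d\ell^2$ chunks of size $\lfloor\sqrt n\rfloor$, and assign $\ell^2$ of them to each digit position.

Except with negligible probability, every schedule has two properties. It updates every coordinate, and any $\ell$ consecutive updates to a chunk touch at least $\ell/2$ distinct coordinates. Indeed, for $RW$ the failure probabilities are at most $ne^{-n}$ per epoch and $2^\ell(\ell/\lfloor\sqrt n\rfloor)^{\ell/2}$ per sequence of updates. For $CRW$ both properties always hold. Condition on such schedules.

The active half in an epoch is generated from that epoch's coins and the marks, beginning with a fresh starting value. The history of a chunk consists of its starting value followed by one new bit per update. Choose an independent uniform phase $\phi\in\{0,\ldots,\ell-1\}$ for the chunk, and cut its history after updates number $\phi,\phi+\ell,\phi+2\ell,\ldots$. Choose each piece that ends at a cut by a marked draw. The value is the content of the chunk at that cut, and the requested mark is the chunk's digit of the epoch's address. All remaining bits of the active half are ordinary coins.

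The inactive half starts from its final value in the preceding epoch, where it was active. Its updates write ordinary coins, with one exception: the last update of each coordinate writes the value with which that coordinate starts the following epoch. Thus consecutive epochs fit together. Gen outputs the first $T$ points of each run, starting after the initial unused epoch.

With ordinary draws, the initial point and all written bits are independent and uniform, so this is exactly the walk with the given schedules. The value at a first cut is uniform on the chunk. At a later cut, any value has probability at most $2^{-\ell/2}$. Hence Fact 3 applies.

At any fixed time, each active chunk is at a cut with probability $1/\ell$, independently over the phases. The probability that none of the $\ell^2$ chunks for some digit position is at a cut is at most $de^{-\ell}$. So, except with negligible probability, every output point displays each digit of its address in at least one of the chunks assigned to that digit.

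Given $x$, Mem tries both halves and every choice of one chunk per digit position. This gives at most $2\ell^{2d}\le n$ addresses for large $n$. For each address in use, it regenerates the epoch, which requires only the marks and the coins of that epoch and its two neighbors. It accepts if $x$ is a point that Gen outputs from the epoch. Again the size bound is independent of $T$.

Finally, a sample of $RW^L$ consists of prefixes of polynomially many independent runs of $RW$. Let Gen output, and Mem accept, only those positions. ■

### 3.3 Removing the oracle

Containing a pattern of large arity need not be efficiently testable, so pseudorandomness alone might not preserve avoidance. We combine it with bounded independence. From here through Section 4, limits are taken along the set $I$ of the pattern.

**Lemma 2.** *Let $B$ be indexable and avoid $R$. There is a polynomial $q'$ such that, for every polynomial $T$, some polynomial-size sampler outputs a list $S$ and a circuit $M$ satisfying:*

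1. *$S\approx$ a $T$-sample of $B$;*
2. *$M$ has size at most $q'(n)$ for large $n$, and accepts only points of $S$;*
3. *with probability $1-o(1)$ the pair is* good, *meaning that $M$ accepts every point of $S$ and $S$ does not contain $R$.*

*Proof.* Let $E(H)$ be the event that the set accepted by $\mathrm{Mem}^H$ contains $R$. For uniform $H$ it has probability $o(1)$. It is a DNF in the bits of $H$: each term specifies a tuple accepted by $R$ and an accepting sequence of oracle answers for each of its $k$ points. There are at most $2^{k(n+q)}$ terms. By Bazzi's theorem with $\epsilon=1/n$, the event has probability $o(1)$ for every $r$-wise independent $H$, for a polynomial $r$ that does not depend on $T$.

Take $H=F'\oplus G$, where $F'$ is a pseudorandom function and $G$ is an independently chosen $r$-wise independent function of circuit size $\mathrm{poly}(n,r)$. Put $S=\mathrm{Gen}^H$ and $M=\mathrm{Mem}^H$, with the circuit for $H$ substituted for the oracle. This gives (2).

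Since $H$ is pseudorandom, (1) holds, and so does the efficiently testable statement that $M$ accepts all of $S$, with probability $1-o(1)$. Since $H$ is also $r$-wise independent, $E(H)$ has probability $o(1)$. Together these give (3). ■

## 4 A General Separation

We now prove Theorem 1. Fix a pattern $R$ of $A$, of arity $k$, that $B$ avoids. Let $p$ be the least power of two above a sufficiently large fixed power of $n$, so that $p\ge\max(n,k)$ and $R$ accepts with probability at least $1/p$ under $A$.

### 4.1 The Concept Class $\mathcal C$

We first arrange that any large collection of suitably spread labels nearly determines a secret $w$. For this we use the small-bias code of Alon *et al.* [2].

Let $\mathbb F$ be the field of size $8p^4$, with trace map $\mathrm{Tr}:\mathbb F\to\mathbb F_2$. The *bucket* of $x$ is its first $2\log|\mathbb F|$ bits, read as a pair $(u,v)\in\mathbb F^2$. There are $N=64p^8$ buckets. Define
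$$\lambda(x)=\big(\mathrm{Tr}(vu^i)\big)_{i=0}^{n-1}\in\{0,1\}^n,\qquad m=16p^5=\frac{N}{4p^3}.$$

**Fact 4.** *If $x_1,\ldots,x_m$ lie in distinct buckets, then any system $\langle\lambda(x_j),w\rangle=b_j$, $j=1,\ldots,m$, has at most $8p^3$ solutions $w$.*

*Proof.* For $w\ne0$ and uniform $x$,
$$\mathbf E_x(-1)^{\langle\lambda(x),w\rangle}=\Pr_u\Big[\sum_iw_iu^i=0\Big]\le\frac n{8p^4}\le\frac1{8p^3}.$$
Let $Z$ be the solution space of the homogeneous system. Then
$$\frac1{4p^3}=\frac mN\le\Pr_x[\lambda(x)\perp Z]=\mathbf E_{w\in Z}\,\mathbf E_x(-1)^{\langle\lambda(x),w\rangle}\le\frac1{|Z|}+\frac1{8p^3}.$$
Hence $|Z|\le8p^3$. ■

A *packing* is a list of $m$ tuples, each accepted by $R$, such that no bucket meets two different tuples. Choose a key $K$ and a uniform $w\in\{0,1\}^n$, and put
$$f(x)=F_K(x)\oplus\langle\lambda(x),w\rangle,\qquad\Phi=\mathcal O(f).$$

The circuit $\mathrm{Check}_\Phi$ takes $m$ tuples with a label for each point. It outputs the string $\Phi$ if the tuples form a packing and all labels agree with $\Phi$. Otherwise it outputs $\bot$. Put $P=\mathcal O(\mathrm{Check}_\Phi)$. Releasing $\Phi$ in place of the key will let us avoid the circularity noted in [14, Section 3.1].

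Let $\Pi$ describe $(k,R,P)$, padded to a length $2^b=\mathrm{poly}(n)$ that is efficiently computable from $n$. Call $x$ *public* if its last $\log(4p^2)$ bits are zero. The concept is
$$c(x)=\begin{cases}\Pi[\text{first }b\text{ bits of }x]&\text{if $x$ is public,}\\ f(x)&\text{otherwise.}\end{cases}$$
For large $n\in I$, let $\mathcal C_n$ consist of all concepts obtainable in this way. For other $n$ let it be empty.

The padding sizes are chosen in order: first for $\Phi$, then for the point function used below, then for $P$. Each is large enough for the corresponding circuits in the proof of Lemma 3 whenever $|M|\le q'(n)$. In particular, none depends on $T$.

### 4.2 Algorithms with Access to $B$ Cannot Learn $\mathcal C$

**Lemma 3.** *Let $T$ be a polynomial, $S$ a $T$-sample of $B$, and $\psi$ a truly random Boolean function. Then*
$$(P,S,f(S))\approx(\mathcal O(\bot),S,\psi(S)),$$
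*where $\bot$ also denotes the circuit that always outputs $\bot$.*

*Proof.* We transform the left side in five steps.

*Step 1: index the sample.* Draw $(S,M)$ as in Lemma 2, independently of $K$ and $w$. The view does not yet involve $M$, so the change is undetectable. We may assume that the pair is good, at a cost of $o(1)$.

*Step 2: remove $w$ from the labels.* Replace $f$, both in $\Phi$ and in the labels, by
$$f^*_w(x)=F_K(x)\oplus\langle\lambda(x),w\rangle\,(1-M(x)).$$
The whole view can be generated from $S$ and $\Phi$, because the labels are $\Phi(S)$. So it suffices to show that $\mathcal O(f)$ and $\mathcal O(f_w^*)$ are indistinguishable for every fixed $S,M,w$.

Let $z_1<\cdots<z_r$ be the points accepted by $M$, in lexicographic order, so that $r\le T^2$. Put $g_0(x)=\langle\lambda(x),w\rangle$ and
$$g_j(x)=\langle\lambda(x),w\rangle\,\big(1-M(x)\,[x\le z_j]\big).$$
Successive functions differ on at most one input, and $F_K\oplus g_r=f_w^*$. Each $g_j$ stores only $w$, $M$ and one threshold, as in the traitor tracing hybrids of [10]. Applying Fact 1 a total of $r$ times proves the claim.

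The labels are now $F_K(S)$. Write $\Phi=\mathcal O(f_w^*;\omega)$, where $\omega$ denotes the obfuscator's coins.

*Step 3: make the program reconstruct $w$.* Let $W=\mathcal O(1_w)$. Define a circuit $\mathrm{Check}^*$, containing $R,K,M,\omega$ and $W$, as follows.

- Output $\bot$ unless the input tuples form a packing.
- From tuple $j$ take its first point $x_j$ with $M(x_j)=0$, and let $y_j$ be the supplied label. Output $\bot$ if some tuple has no such point.
- By Gaussian elimination, list the solutions $w'$ of the system $\langle\lambda(x_j),w'\rangle=y_j\oplus F_K(x_j)$. By Fact 4 there are at most $8p^3$.
- Find a solution with $W(w')=1$. Output $\bot$ if there is none.
- Compute $\Phi'=\mathcal O(f^*_{w'};\omega)$ and return the output of $\mathrm{Check}_{\Phi'}$ on the input.

We claim that $\mathrm{Check}^*$ and $\mathrm{Check}_\Phi$ compute the same function. If the last instruction is reached, then $w'=w$ and $\Phi'=\Phi$, so the outputs agree. It remains to show that this instruction is reached whenever $\mathrm{Check}_\Phi$ does not output $\bot$.

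Such an input is a packing labelled by $f_w^*$. Since $S$ does not contain $R$, every tuple has a point outside $S$, so every $x_j$ exists. Its label is $F_K(x_j)\oplus\langle\lambda(x_j),w\rangle$. Thus $w$ is among the listed solutions, and $W$ accepts it. This proves the claim, so we may replace $P$ by $\mathcal O(\mathrm{Check}^*)$.

*Step 4: disable the program.* The view now depends on $w$ only through $W$. By Fact 2 we may replace $W$ by $\mathcal O(0)$. Then $\mathrm{Check}^*$ always outputs $\bot$, so we may replace $P$ by $\mathcal O(\bot)$.

*Step 5: randomize the labels.* The key $K$ now occurs only in the labels, so we may replace $F_K$ by $\psi$. The circuit $M$ no longer occurs, so we may replace $S$ by a true sample. ■

**Lemma 4.** *For a random $c\in\mathcal C_n$ generated as in Section 4.1, any polynomial-size learner with access to $B$ outputs a hypothesis of error below $\frac12-\frac1n$ with probability $o(1)$.*

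*Proof.* Suppose the learner uses a $T_0$-sample. Apply Lemma 3 with $T=T_0+n^3$ to the following distinguisher. It forms $\Pi$ from the given program and runs the learner on a $T_0$-sample from the first $T_0$ runs, relabelling public points according to $\Pi$. It tests the hypothesis on the first points of the other $n^3$ runs, and accepts if agreement with the given labels is at least $\frac12+\frac1{2n}$.

When the labels come from $\psi$, the test points are distinct and new with probability $1-o(1)$. By Hoeffding's inequality the distinguisher then accepts with probability $o(1)$.

When the labels come from $f$, the learner sees a true sample labelled by $c$. A hypothesis of error below $\frac12-\frac1n$ agrees with $f$ on at least a fraction $\frac12+\frac1n-\frac1{4p^2}\ge\frac12+\frac3{4n}$ of the cube. It therefore passes with probability $1-o(1)$. By Lemma 3, such a hypothesis is produced with probability $o(1)$. ■

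### 4.3 Algorithms with Access to $A$ Can Learn $\mathcal C$

**Lemma 5.** *An algorithm with access to $A$ can, in time $\mathrm{poly}(n,\log(1/\delta))$ and with probability $1-\delta$, output a circuit that exactly computes any target $c\in\mathcal C_n$.*

*Proof.* The first point of a run reveals any specified bit of $\Pi$ with probability $2^{-b}/(4p^2)$. So $O(p^22^b(b+\log(1/\delta)))$ runs reveal all of $\Pi$ with probability $1-\delta/2$.

The learner now knows $R$ and builds a packing greedily. It takes the first $k$ points of a fresh run. It keeps this tuple if $R$ accepts it, none of its points is public, and none lies in a bucket used by an earlier tuple. At most $km$ buckets have been used, and each point is uniform. So the tuple is kept with probability at least
$$\frac1p-\frac k{4p^2}-\frac{k^2m}N\ge\frac1{2p}.$$
By a Chernoff bound, $O(p(m+\log(1/\delta)))$ runs give a packing with probability $1-\delta/2$.

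The labels of this packing are values of $f$, so running $P$ on it returns $\Phi$. Together $\Phi$ and $\Pi$ give a circuit for $c$. ■

Lemmas 4 and 5 prove Theorem 1.

## 5 A Full Characterization

### 5.1 Comparing Two Sources

In Theorem 2, the implication $(1)\Rightarrow(2)$ follows from Theorem 1. The next two lemmas give $(3)\Rightarrow(1)$ and $(2)\Rightarrow(3)$.

**Lemma 6.** *If $B$ simulates $A$ by selection, then $A\preceq B$.*

*Proof.* Fix a class learnable from $A$ and a polynomial $t$. Take a learner with error and failure probability at most $1/(3t)$. The new learner applies a selector to its sample from $B$, and passes the selected points with their labels to the old learner.

For a target $c$, consider this test on unlabelled lists. Label the list by $c$, run the old learner, estimate its error on $nt^2$ uniform points, and accept if the estimate is at most $2/(3t)$. Choose a polynomial $s\ge3t$ bounding the old learner's sample size and the size of this test for all $c$. Use the selector for $s$. Its guarantee extends to randomized tests by fixing their coins.

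The test accepts a true sample with probability at least $1-1/(3t)-e^{-\Omega(n)}$. So it accepts the selected list with probability at least $1-2/(3t)-e^{-\Omega(n)}$. A hypothesis of error above $1/t$ passes with probability $e^{-\Omega(n)}$. Hence the new learner succeeds with probability at least $1-1/t$ for large $n$. ■

The next proof adapts the minimax argument for the dense model theorem [21].

**Lemma 7.** *If $A$ has constant block length $k$ and $B$ avoids no pattern of $A$, then $B$ simulates $A$ by selection.*

*Proof.* Let $X$ denote a block of $A$. We first show:

$(*)$ For every polynomial $p$ there is a polynomial $T$ such that, for large $n$, every circuit $R$ of size at most $p$ with $\Pr[R(X)=1]\ge1/p$ is contained in a $T$-sample of $B$ with probability at least $1-1/p$.

Suppose this fails for $p$. Then there are $n_1<n_2<\cdots$ and such circuits $R_{n_j}$ that an $n_j^j$-sample fails to contain with probability above $1/p$. Fix a polynomial $T$, and let $h_j$ be the probability that a $T$-sample contains $R_{n_j}$. The larger sample includes $r_j=\lfloor n_j^j/T(n_j)\rfloor$ independent $T$-samples, so $(1-h_j)^{r_j}>1/p$. Thus $h_j\le(\ln p(n_j))/r_j\to0$. These circuits form a pattern that $B$ avoids, a contradiction.

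Now fix $s$ and put $\alpha=1/(5s^3)$. A *test* is a circuit of size at most $s$ on one block, or the negation of one. A *score* is an average of $\lceil Ckn/\alpha^2\rceil$ tests, for a large constant $C$. Let $p\ge1/\alpha$ be a polynomial bounding the circuit size of every threshold of a score. Take $T$ from $(*)$, and let $S$ be a $T$-sample of $B$. For a score $D$, let $\sigma_D(S)$ be a $k$-tuple of points of $S$ that maximizes $D$. It can be found by trying at most $T^{2k}$ tuples.

Consider any distribution on tests, with mean function $\bar D$. Hoeffding's inequality and a union bound over $2^{kn}$ inputs give a score $D$ within $\alpha$ of $\bar D$ everywhere. Let $\theta$ be the largest value of $D$ with $\Pr[D(X)\ge\theta]\ge\alpha$. Then $\mathbf E\,D(X)\le\theta+\alpha$. Applying $(*)$ to $[D\ge\theta]$ gives $\mathbf E\,D(\sigma_D(S))\ge\theta-\alpha$. Therefore
$$\mathbf E\,\bar D(X)-\mathbf E\,\bar D(\sigma_D(S))\le4\alpha.$$

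There are finitely many tests and scores. By the minimax theorem, one distribution on scores achieves this bound, on average, against every test. There are only $2^{\mathrm{poly}(n)}$ tests, so by sampling, the uniform distribution on some polynomial-length list of scores achieves $5\alpha=s^{-3}$. Tests are closed under negation, so the bound holds in absolute value.

Choosing $D$ from this list and outputting $\sigma_D(S)$ is thus a polynomial-size selector for one block. An $s$-sample of $A$ consists of at most $s^2$ independent blocks, some possibly truncated. Select each from a fresh $T$-sample. Replacing one block at a time, with the others hardwired, bounds the total advantage by $s^2\cdot s^{-3}=1/s$. ■

This proves Theorem 2. For an arbitrary source $A$, the implications $(3)\Rightarrow(1)\Rightarrow(2)$ still hold. The proof of Lemma 7 also applies, with the first $s$ points of a run as one block. It gives a selector that uses polynomially many examples, but the search defining $\sigma_D$ may be inefficient. The cost of this search is the only gap between our necessary and sufficient conditions in that case.

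### 5.2 Markov Chains

*Proof of Theorem 3.* Suppose the condition fails. Then there are $a$ and $n_1<n_2<\cdots$ with $\tau_j(n_j)>n_j^{-a}$. For $n=n_j$ put
$$R(x,y)=[x\ne y\text{ and }Q_n(x,y)>n^j2^{-n}].$$
Since $\tau_j(n)>0$ we have $n^j<2^n$, so these circuits have size bounded by one polynomial. They form a pattern of $A$.

For each $x$, at most $2^n/n^j$ points $y$ satisfy $R(x,y)$. So a $T$-sample of $U$ contains $R$ with probability at most $T^4n^{-j}\to0$. Theorem 1 gives $A\not\preceq U$.

Conversely, suppose the condition holds. Fix $b$, and call a move from $x$ to $y\ne x$ *light* if $Q_n(x,y)\le n^b2^{-n}$ and *heavy* otherwise. Let $\beta(x)$ and $\gamma(x)$ be the total probabilities of light and heavy moves from $x$.

Start each simulated run at a fresh uniform example. To simulate a step from $x$, stay at $x$ with probability $Q_n(x,x)$. Otherwise inspect up to $r$ fresh uniform examples $y$. Accept $y$ with probability $2^nQ_n(x,y)/n^b$ if the move is light, and never otherwise. Move to the first accepted example, or fail if there is none.

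Each trial accepts with probability $\beta(x)/n^b$. So each light move is made with probability at least $(1-e^{-r\beta(x)/n^b})Q_n(x,y)$. The statistical distance from a true step is therefore at most
$$\gamma(x)+\beta(x)e^{-r\beta(x)/n^b}\le\gamma(x)+n^b/r.$$

Couple the simulation with the true chain until they first disagree. The true states are uniform and $\mathbf E_x\gamma(x)=\tau_b(n)$. Thus an $s$-sample is simulated within distance $s^2(\tau_b(n)+n^b/r)$. For any polynomial $s$, a suitable constant $b$ and polynomial $r$ make this less than $1/(2s)$. Lemma 6 gives $A\preceq U$. ■

### 5.3 The Standard Models

**Fact 5.** *Fix a constant $\epsilon>0$. In a polynomial-size sample, with probability $1-o(1)$, all of the following correlations are within $\epsilon$ of the stated value: $0$ for points from independent blocks or runs; $\rho$ for different views in a block of $V_{k,\rho}$; and $(1-1/n)^t$ for points $t$ steps apart in $RW$.*

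*Proof.* The first two cases follow from Hoeffding's inequality. In the third, the stated value is the mean. If $t\le n^{3/2}$, changing one step changes the correlation by at most $4/n$, so the bounded differences inequality gives failure probability $e^{-\Omega(\sqrt n)}$. If $t>n^{3/2}$, every coordinate is updated except with probability $ne^{-\sqrt n}$, and then the points are independent. Take a union bound over pairs. ■

*Proof of Corollary 1.* By Theorem 1 and Lemma 1, each separation requires only an avoided pattern. Below, "near" means within a sufficiently small constant.

(a) By Fact 5, "correlation near $\rho$" is a pattern of $NS_\rho$ that $NS_{\rho'}$ avoids, and the same holds with $\rho$ and $\rho'$ exchanged. "Distance exactly one" is a pattern of $RW$ that every $V_{k,\rho}$ avoids. The inclusion $NS_\rho\preceq RW$ is from [12].

(b) Discarding a view gives $V_{k,\rho}\preceq V_{k+1,\rho}$. Consider the pattern "$k+1$ points with all pairwise correlations near $\rho$". Among any $k+1$ points from a sample of $V_{k,\rho}$, two coincide or come from different blocks, so that source avoids it.

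For three points, $RW$ avoids this pattern too. By Fact 5 the points would have to lie in one run. Ordering them by time, the correlation of the outer pair would be near the product of the other two correlations. This is impossible since $\rho^2\ne\rho$. The reverse separation was shown in (a).

(c) Two points of $CRW$, taken before and after its first $\lfloor n/2\rfloor$ steps, agree outside the first half of the coordinates. With probability $1-o(1)$ they also differ in at least $n/8$ places. For any two positions in a sample of $RW$, the distribution of the set of differing coordinates is invariant under permutations. So they have both properties with probability at most $2^{-n/8}$, and $RW$ avoids this pattern.

In the other direction, divide the coordinates into four consecutive quarters. Points $n$ steps apart in $RW$ differ in a fraction of each quarter whose mean tends to $(1-1/e)/2$. By bounded differences, all four fractions lie in $[0.2,0.4]$ with probability $1-o(1)$. Two points from $CRW$ differ by a string that is uniform on a cyclic interval, possibly empty or full, and zero elsewhere. Some quarter lies entirely inside or outside this interval. In that quarter the fraction is $0$ or, except with probability $e^{-\Omega(n)}$, above $0.4$. So $CRW$ avoids the pattern.

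(d) Taking prefixes of runs gives $RW^L\preceq RW$. Consider lists of $(L+1)n^2$ points in which consecutive points have distance at most one and at least $L+1$ points are distinct. This is a pattern of $RW$, by Fact 5 applied to times $n^2$ apart. In a sample of $RW^L$, with probability $1-o(1)$, points of different blocks have distance greater than one. Such a list must then stay within one block, which has at most $L$ points.

(e) Suppose $\rho^2n/\log n\to\infty$ along an infinite set. Then "distinct points with correlation at least $\rho/2$" is a pattern of $NS_\rho$. An independent pair satisfies it with probability at most $e^{-\rho^2n/8}=n^{-\omega(1)}$, so $U$ avoids it.

Suppose instead that $\rho^2n=O(\log n)$. Consider the chain whose step flips each bit independently with probability $(1-\rho)/2$. The first two points of a run form a block of $NS_\rho$. If $z$ is their correlation, then $\ln(2^nQ_n(X_1,X_2))\le\rho nz$. For each $a$, Hoeffding's inequality gives $z\le\rho+\sqrt{2a\ln n/n}$ except with probability $n^{-a}$, and in that case $\rho nz=O(\log n)$. So the chain meets the condition of Theorem 3, and $NS_\rho\preceq U$. ■
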